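\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\dist}{dist}

\title{EF1 with at Most $n-2$ Unallocated Items\\ for Arbitrary Identical Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Agents with a common valuation can divide indivisible items fairly when each item is either always a good or always a chore. Much less is known when the sign of an item depends on the bundle that contains it. In this paper, we show that for every $n\ge2$ and every set function, $n$ agents who share that valuation have an EF1 (envy-free up to one item) allocation that leaves at most $n-2$ items unallocated. Alternatively, every item can be assigned if at most $2n-2$ extra copies are allowed. These allocations are one-sided: either all envy is eliminated by a removal from the envied bundle, or all envy is eliminated by a removal from the envious agent's bundle. We prove that $n-2$ is optimal for one-sided EF1, for every $n$. For $n$ agents with arbitrary distinct valuations over $m$ items, we obtain EF1 with at most $4n\sqrt m$ unallocated items. We do not settle whether identical valuations always admit a complete EF1 allocation.
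\end{abstract}

\section{Introduction}
Whether an item is welcome often depends on what comes with it. A second course may enrich a semester that a sixth would ruin, and an extra delivery may be profitable on one route and wasteful on another. Many existence results in fair division exclude such preferences. \citet{chen2020} considered general valuations that are \emph{item-wise monotone}, meaning that each item is a good in every bundle or a chore in every bundle. They proved that, for identical valuations of this kind, a refinement of the leximin solution satisfies a version of envy-freeness up to any item (EFX).

Their argument moves an item between two bundles and needs its sign to be the same in both. Without this assumption, leximin does not even guarantee envy-freeness up to one item (EF1). For example, let two agents share five items, and let bundles of sizes $0,1,\dots,5$ be worth $0,1,-1,2,3,4$. Leximin chooses the sizes one and four, and no single removal eliminates the resulting envy. This raises a basic question: how much of an instance can be allocated fairly when nothing at all is assumed about the valuation?

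In this paper, we show that $n$ agents with identical valuations can always allocate all but $n-2$ items in an EF1 manner, however many items there are.

\subsection{Related work}
Complete EF1 allocations exist for monotone valuations \citep{lipton2004,budish2011}, for additive goods and chores \citep{aziz2022}, and for item-wise monotone valuations \citep{bhaskar2021}. For identical monotone valuations, \citet{plaut2020} obtained EFX with the leximin++ solution, which \citet{chen2020} extended to goods and chores.

For arbitrary valuations, \citet{berczi2024} proved that two agents have a complete EF1 allocation, and pointed out that the general problem is open even for identical valuations. For any number of identical agents, existence is known when the valuation takes three values \citep{bhaskar2024}, and when it is nonnegative or nonpositive on all bundles \citep{hosseini2025}. \citet{shah2026} studied the two one-sided versions of EF1 for Boolean valuations.

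The closest results concern the weaker notion EF[1,1], which allows a removal from both bundles in the same comparison. \citet{bilo2025} established it for nonnegative and for nonpositive valuations. \citet{dupre2026} established it for arbitrary valuations when these are identical or the number of agents is a prime power. \citet{cookson2026} showed that the allocation can then also be balanced. Discarding the removed items from an EF[1,1] allocation need not make it EF1, since nothing is known about removals from the smaller bundles.

We keep EF1 and relax completeness instead. This approach is familiar from EFX for monotone goods, where it suffices to leave $n-1$ items unallocated \citep{chaudhury2021}, and in fact $n-2$ \citep{berger2022,mahara2021}. When tasks cannot be left undone, one may instead have a few of them done more than once, as \citet{akrami2023} proposed for additive chores.

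Our proofs are topological. We use the space of labeled cuts from necklace splitting \citep{alon1987,matousek2003}; see \citet{filos2021} for non-additive consensus division into a prime number of parts. The induction over prime factors by means of separating sets is due to \citet{akopyan2018} and \citet{avvakumov2023}, and \citet{cookson2026} used it for indivisible items. Applied to the value alone, these methods give bundles that cross a common level, some upward and some downward. This is why two removals appear. Our main new step is to equalize a first moment as well, which forces all the crossings to have the same direction, and to carry this direction through the induction.

\subsection{Our contribution}
We study EF1 for any number of agents, with no assumption of monotonicity, additivity or sign.
\begin{itemize}
\item In Section~\ref{sec:model}, we give the model, define one-sided EF1, and set up the fractional bundles used in the proofs.
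\item In Section~\ref{sec:identical}, we prove our main result. For identical valuations, one-sided EF1 can be achieved with at most $n-2$ unallocated items, or with at most $2n-2$ extra copies. For fixed $n$, such allocations can be found in polynomial time. We also show that $n-2$ cannot be improved for one-sided EF1.
\item In Section~\ref{sec:distinct}, we show that for distinct valuations over $m$ items, EF1 can be achieved with at most $4n\sqrt m$ unallocated items.
\end{itemize}

\section{Model}
\label{sec:model}
There is a set $\N$ of $n\ge2$ agents and a set $\M=\{1,\dots,m\}$ of items. Agent $i$ has an arbitrary valuation $v_i:2^\M\to\R$. A \emph{partial allocation} is a tuple $A=(A_1,\dots,A_n)$ of disjoint subsets of $\M$, called \emph{bundles}. It is \emph{complete} if no item is left out. An \emph{allocation with $s$ extra copies} is a tuple of subsets whose union is $\M$ and whose sizes add up to $m+s$. No agent ever holds two copies of an item.

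\subsection{Fairness notions}
For a valuation $v$ and a set $S$, let $\underline v(S)$ and $\overline v(S)$ be the smallest and the largest value of a set obtained from $S$ by removing at most one item.

\begin{definition}[EF1]
A tuple of bundles $A$ is envy-free up to one item (EF1) if for all $i,j\in\N$,
\[
v_i(A_i)\ge\underline v_i(A_j)\qquad\text{or}\qquad \overline v_i(A_i)\ge v_i(A_j).
\]
\end{definition}

\begin{definition}[One-sided EF1]
A tuple of bundles is one-sided EF1 if the first inequality holds for all $i,j$, or the second inequality holds for all $i,j$.
\end{definition}

In other words, a one-sided allocation satisfies either the usual definition for goods or the usual definition for chores. For a common valuation $v$, define the \emph{rising} and \emph{falling intervals} of a set $S$ by
\[
I^\up(S)=[\underline v(S),v(S)],\qquad I^\dn(S)=[v(S),\overline v(S)].
\]
Then $A$ is one-sided EF1 if and only if, for some \emph{direction} $\sigma\in\{\up,\dn\}$, the intervals $I^\sigma(A_1),\dots,I^\sigma(A_n)$ have a common point.

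\subsection{Fractional bundles and cuts}
\label{sec:cuts}
A \emph{fractional bundle} is a point $x$ of the cube $\X=[0,1]^\M$. We write
\[
B(x)=\{e:x_e=1\},\qquad T(x)=\{e:x_e>0\},\qquad S_u(x)=\{e:x_e\ge1-u\}\quad(0\le u<1).
\]
As $u$ increases, $S_u(x)$ grows from $B(x)$ to $T(x)$, and each set in this chain occurs on an interval of positive length. Let $\var(x)$ be the number of indices $e<m$ for which $(x_e,x_{e+1})$ is neither $(0,0)$ nor $(1,1)$. We apply $\var$ to sets through their indicator vectors. If $B(x)\subseteq S\subseteq T(x)$, then $\var(S)\le\var(x)$.

Identify item $e$ with the segment $[e-1,e]$. For a prime $p$, let $E(p,L)$ be the join of $L+1$ copies of the discrete set $\Z_p$. A point $\xi\in E(p,L)$ describes $L$ cuts of $[0,m]$, with a label from $\Z_p$ on each piece of positive length. The group $\Z_p$ acts by shifting all labels, and $E(p,L)$ is $(L-1)$-connected \citep{matousek2003}. Let $z_g(e)$ be the length of the part of item $e$ that has label $g$. It depends continuously on $\xi$.

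We use $\xi$ to split a fractional bundle $x$ into fractional bundles $x^g$, $g\in\Z_p$, in one of two modes:
\[
x^g_e=\min\{x_e,\ \max\{0,2z_g(e)-1\}\}\quad\text{(packing)},\qquad
x^g_e=\min\{x_e,\ p\,z_g(e)\}\quad\text{(covering)}.
\]
In both modes $T(x^g)\subseteq T(x)$. An item with $k$ cuts in its interior has at most $k+1$ labels. At most one label has more than half of the item, and some label has at least $1/p$ of it. Therefore,
\begin{align}
\text{packing:}\quad&\text{the sets }T(x^g)\text{ are disjoint},&\textstyle\sum_g|B(x^g)|&\ge|B(x)|-L,\label{eq:pack}\\
\text{covering:}\quad&\textstyle\bigcup_gB(x^g)=B(x),&\textstyle\sum_g|T(x^g)|&\le|T(x)|+L.\label{eq:cover}
\end{align}
A cut lies in at most two of the open intervals $(e-1,e+1)$, so in both modes
\begin{equation}
\var(x^g)\le\var(x)+2L.\label{eq:var}
\end{equation}

We need the following parametrized Borsuk--Ulam theorem. Its proof is a standard argument in the style of \citet{dold1983}.

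\begin{lemma}
\label{lem:bu}
Let $p$ be prime, $d\ge1$ and $E=E(p,d(p-1))$. Let $F:E\times[0,1]\to\R^d$ be continuous, with first coordinate positive on $E\times\{0\}$ and negative on $E\times\{1\}$. Then there is a point $(\xi,s)$ at which the vectors $F(g\xi,s)$, $g\in\Z_p$, are all equal and have first coordinate zero.
\end{lemma}
\begin{proof}
Let $L=d(p-1)$, and let $V$ be the $L$-dimensional space of $p$-tuples of vectors in $\R^d$ with sum zero. Cyclic shifts give a free action of $\Z_p$ on its unit sphere $Y$. Since $Y$ has dimension $L-1$ and $E$ is $(L-1)$-connected, there is an equivariant map $h:Y\to E$, and $h$ is null-homotopic as an ordinary map.

Let $\bar F(\xi,s)$ be the average of the vectors $F(g\xi,s)$. If the lemma fails, the equivariant map
\[
(\xi,s)\longmapsto\Bigl(\bar F_1(\xi,s),\ \bigl(F(g\xi,s)-\bar F(\xi,s)\bigr)_{g\in\Z_p}\Bigr)\in\R\oplus V
\]
has no zero. Attach the straight-line homotopies to $(1,0)$ at $s=0$ and to $(-1,0)$ at $s=1$, and normalize. This gives an equivariant map $\Sigma E\to\Sigma Y$ of suspensions that preserves the two poles. Its composition with $\Sigma h$ is an equivariant self-map $f$ of $\Sigma Y$ that fixes the poles.

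The map $f$ is null-homotopic, so its Lefschetz number is $1$. Now compute the same number from the chain map of an equivariant cellular approximation. Each pole contributes $1$. All other cells come in orbits of size $p$ whose members contribute equally. Hence $1\equiv2\pmod p$, a contradiction.
\end{proof}

\section{EF1 allocation for arbitrary but identical valuations}
\label{sec:identical}
In this section all agents have the same valuation $v$.

\begin{theorem}
\label{thm:main}
For every $n\ge2$ and every $v:2^\M\to\R$, there exist
\begin{enumerate}
\item[(a)] a one-sided EF1 partial allocation with at most $n-2$ unallocated items, and
\item[(b)] a one-sided EF1 allocation with at most $2n-2$ extra copies.
\end{enumerate}
In both cases, each bundle can be taken to be a union of at most $2n-1$ blocks of consecutive items.
\end{theorem}

For $n=2$, part (a) gives a complete allocation. For fixed $n$, there are only polynomially many tuples of bundles of the stated form, so both allocations can be found in polynomial time with value queries. Both parts also give EF1 when a single agent has a different valuation, since she can choose her bundle first.

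We begin with some notation. Order all subsets of $\M$ by value, break ties arbitrarily, and replace each value by its rank. An inequality $v(S)\ge v(S')$ between ranks implies the same inequality between the original values. We may therefore assume that $v$ is a bijection onto $\{1,\dots,K-1\}$, where $K=2^m+1$.

Fix the packing mode for part (a) and the covering mode for part (b). For $k\ge2$, a \emph{$k$-division} of $x\in\X$ is a tuple $(A_1,\dots,A_k)$ of subsets of $T(x)$ with $\var(A_i)\le\var(x)+4(k-1)$ for all $i$, such that
\begin{align*}
\text{packing:}\quad&\text{the sets }A_i\text{ are disjoint},&\textstyle\sum_i|A_i|&\ge|B(x)|-(k-2),\\
\text{covering:}\quad&\textstyle\bigcup_iA_i\supseteq B(x),&\textstyle\sum_i|A_i|&\le|T(x)|+2(k-1).
\end{align*}
Let $U_k^\sigma$ be the set of points $(x,t)\in\X\times[0,K]$ such that $x$ has a $k$-division with $\dist(t,I^\sigma(A_i))<1/2$ for all $i$. Put $U_k=U_k^\up\cup U_k^\dn$.

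The sets $U_k^\sigma$ are open in $\X\times[0,K]$. Indeed, every $x'$ close to $x$ satisfies $B(x')\subseteq B(x)$, $T(x')\supseteq T(x)$ and $\var(x')\ge\var(x)$, so a division of $x$ is also a division of $x'$. Moreover, $U_k$ avoids the \emph{bottom} $\X\times\{0\}$ and the \emph{top} $\X\times\{K\}$. We say that $U_k$ \emph{separates} if every path in $\X\times[0,K]$ from the bottom to the top meets it.

\begin{lemma}
\label{lem:prime}
If $p$ is prime, then $U_p$ separates.
\end{lemma}
\begin{proof}
Consider a path $(x(s),t(s))$, $s\in[0,1]$, from the bottom to the top. Let $L=2(p-1)$. Given $\xi\in E(p,L)$ and $s$, split $x=x(s)$ into the bundles $x^g$, write $t=t(s)$, and define the step functions
\[
f_g(u)=v(S_u(x^g))-t\qquad(0\le u<1).
\]
Set
\[
F(\xi,s)=\left(\int_0^1f_0(u)\,du,\ \int_0^1u\,f_0(u)\,du\right).
\]
The first coordinate is the Lov\'asz extension of $v$ at $x^0$ \citep{lovasz1983}, minus $t$. It is positive at $s=0$ and negative at $s=1$. The map $F$ is continuous, because changing each coordinate of a fractional bundle by at most $\eta$ changes $S_u$ only for $u$ in a set of measure at most $m\eta$. Shifting the labels of $\xi$ permutes the bundles $x^g$ cyclically. By Lemma~\ref{lem:bu}, we can thus choose $\xi$, $s$ and a number $\kappa$ such that
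\[
\int_0^1f_g(u)\,du=0,\qquad\int_0^1u\,f_g(u)\,du=\kappa\qquad\forall g\in\Z_p.
\]
We will show that $(x,t)\in U_p$.

Call $g$ \emph{flat} if $f_g$ is identically zero. Since $v$ is injective, a flat label has $B(x^g)=T(x^g)$, and this set has value $t$. Both of its intervals contain $t$.

Suppose that $g$ is not flat, so that $f_g$ takes both signs. We claim that
\begin{equation}
\kappa\ge0\quad\Longrightarrow\quad f_g(u)<0<f_g(u')\ \text{ for some }u<u'.\label{eq:cross}
\end{equation}
Otherwise there is a point $c$ with $f_g\ge0$ before $c$ and $f_g\le0$ after $c$. Then $\kappa=\int_0^1(u-c)f_g(u)\,du<0$, which proves the claim. Given such $u<u'$, add the items of $S_{u'}(x^g)\setminus S_u(x^g)$ to $S_u(x^g)$ one at a time. The first set $A_g^\up$ of value at least $t$ satisfies
\[
t\in I^\up(A_g^\up),\qquad S_u(x^g)\subsetneq A_g^\up\subseteq S_{u'}(x^g).
\]
Symmetrically, if $\kappa\le0$, a positive value of $f_g$ precedes a negative one, and we obtain a set $A_g^\dn$ with $t\in I^\dn(A_g^\dn)$ in the same way. For flat $g$, put $A_g^\up=A_g^\dn=B(x^g)$.

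So for at least one direction $\sigma$, every label has a set $A_g^\sigma$ between $B(x^g)$ and $T(x^g)$ with $t\in I^\sigma(A_g^\sigma)$. By \eqref{eq:var}, these sets satisfy the bound on $\var$. In the covering mode, they form a $p$-division by \eqref{eq:cover}, and we are done.

In the packing mode, the sets are disjoint, and we need their total size to reach $r=|B(x)|-p+2$. Let $\beta=\sum_g|B(x^g)|$. By \eqref{eq:pack},
\[
\beta+p\ge r.
\]
Let $z$ be the number of flat labels.

\medskip\noindent\textbf{Case 1: $z=0$.}
Each $A_g^\sigma$ strictly contains $B(x^g)$, so the total size is at least $\beta+p$.

\medskip
In the remaining cases $\kappa=0$, so both \eqref{eq:cross} and its mirror image apply. Every non-flat $f_g$ then has alternating signs at three points $u<u'<u''$. Choose one of $A_g^\up,A_g^\dn$ using $u<u'$ and the other using $u'<u''$. The two sets are nested, and they exceed $B(x^g)$ by at least one and at least two items, respectively. We now have two tuples, $A^\up$ and $A^\dn$, and it suffices that one of them is large enough.

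\medskip\noindent\textbf{Case 2: $z=1$.}
The total sizes of the two tuples add up to at least $2\beta+3(p-1)\ge2(\beta+p)-1$. One of them is therefore at least $\beta+p$.

\medskip\noindent\textbf{Case 3: $z\ge2$.}
The sets of the flat labels are disjoint and have the same value. Hence they are all empty, and $t=v(\emptyset)$. Let $R$ consist of the items of $B(x)$ that appear in neither tuple. Split it into
\[
R^\up=\{e\in R:v(\{e\})>t\},\qquad R^\dn=\{e\in R:v(\{e\})<t\}.
\]
For $e\in R^\sigma$ we have $t\in I^\sigma(\{e\})$. In $A^\sigma$, replace as many of the $z$ empty sets as possible by distinct singletons from $R^\sigma$. Sets with at most two items have $\var\le4$, so they respect the bound on $\var$.

If $|R^\sigma|\ge z$ for some $\sigma$, then $A^\sigma$ has total size at least $\beta+(p-z)+z\ge r$. Otherwise, every item of $B(x)$ appears in one of the tuples, and at least $\beta+p-z$ items appear in both. The two total sizes add up to at least
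\[
|B(x)|+\beta+p-z\ \ge\ 2r-2+(p-z).
\]
If $z<p$, one of them is at least $r$.

It remains to consider $z=p$ with $|R^\up|,|R^\dn|\le p-1$. Here $R=B(x)$. If one of $R^\up,R^\dn$ has at most $p-2$ items, the other has at least $r$, as required. If both have $p-1$ items, then $r=p$. Take $e\in R^\up$ and $e'\in R^\dn$. Since $v(\{e'\})<t<v(\{e\})$, we have $t\in I^\sigma(\{e,e'\})$ for some $\sigma$. The tuple $A^\sigma$ contains exactly one of $\{e\},\{e'\}$. Replacing it by $\{e,e'\}$ gives total size $p$.
\end{proof}

The next lemma adapts the induction of \citet{akopyan2018} and \citet{avvakumov2023}. A second function keeps track of the direction.

\begin{lemma}
\label{lem:product}
If $q\ge2$, $U_q$ separates and $p$ is prime, then $U_{pq}$ separates.
\end{lemma}
\begin{proof}
All complements are taken in $\X\times[0,K]$. Whether $(x,t)\in U_q$ depends only on $B(x)$, $T(x)$ and the position of $t$ relative to the half-integers. The complement $Z$ of $U_q$ is thus a closed union of cells of a finite grid. It has finitely many path components, and each is closed. Let $Z_0$ be the component containing the bottom, and let $Z_1=Z\setminus Z_0$. Since $U_q$ separates, $Z_1$ contains the top. Define the continuous functions
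\[
\varphi=\dist(\cdot,Z_1)-\dist(\cdot,Z_0),\qquad
\theta=\dist\bigl(\cdot,(U_q^\up)^c\bigr)-\dist\bigl(\cdot,(U_q^\dn)^c\bigr).
\]
The function $\varphi$ is positive on the bottom and negative on the top, and all its zeros lie in $U_q$. A point of $U_q$ lies in $U_q^\up$ if $\theta\ge0$, and in $U_q^\dn$ if $\theta\le0$.

Consider a path $(x(s),t(s))$ from the bottom to the top. Split $x(s)$ by $\xi\in E(p,2(p-1))$, and apply Lemma~\ref{lem:bu} to
\[
F(\xi,s)=\bigl(\varphi(x^0,t(s)),\ \theta(x^0,t(s))\bigr).
\]
We obtain a point $(x,t)$ on the path and a split of $x$ such that $\varphi(x^g,t)=0$ for all $g$, and $\theta(x^g,t)$ does not depend on $g$. So there is one direction $\sigma$ with $(x^g,t)\in U_q^\sigma$ for all $g$.

Put the corresponding $q$-divisions together. In the packing mode, the $pq$ sets are disjoint, and by \eqref{eq:pack} their total size is at least
\[
|B(x)|-2(p-1)-p(q-2)=|B(x)|-(pq-2).
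\]
In the covering mode, they cover $B(x)$, and by \eqref{eq:cover} their total size is at most
\[
|T(x)|+2(p-1)+2p(q-1)=|T(x)|+2(pq-1).
\]
By \eqref{eq:var}, each set has $\var$ at most $\var(x)+4(p-1)+4(q-1)\le\var(x)+4(pq-1)$. Hence $(x,t)\in U_{pq}^\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:prime} and~\ref{lem:product}, $U_n$ separates for every $n\ge2$. Let $x$ be the all-ones vector, so that $B(x)=T(x)=\M$ and $\var(x)=0$. The path $\{x\}\times[0,K]$ contains a point $(x,t)$ of some $U_n^\sigma$. Let $A$ be the corresponding $n$-division.

The intervals $I^\sigma(A_i)$ have integer endpoints and are at distance less than $1/2$ from $t$. An integer nearest to $t$ therefore lies in all of them, and $A$ is one-sided EF1. The two modes give the counts in (a) and (b). Finally, a set with $\var\le4(n-1)$ has at most $2n-1$ blocks.
\end{proof}

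\subsection{Limitations of one-sided EF1}
One might hope to lower the number $n-2$ by a more careful choice of the crossings. This is impossible as long as they all have the same direction.

\begin{theorem}
\label{thm:tight}
For every $n\ge3$, there is a common valuation on $3n-1$ items for which every one-sided EF1 partial allocation leaves at least $n-2$ items unallocated.
\end{theorem}
\begin{proof}
Fix an item $o$. Let $c=n$ if $n\ge4$, and $c=5$ if $n=3$. Give all sets distinct values in the order of Table~\ref{tab:tight}. Suppose that $A_1,\dots,A_n$ are disjoint and $t\in I^\sigma(A_i)$ for all $i$. We must show that they contain at most $2n+1$ items. Call a bundle \emph{exact} if its value is $t$. At most one nonempty bundle is exact.

\begin{table}[ht]
\centering
\begin{tabular}{|c||l|}
\hline
Class & Sets\\ \hline\hline
1 & pairs and triples that contain $o$\\ \hline
2 & the other pairs\\ \hline
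3 & the other triples\\ \hline
4 & singletons\\ \hline
5 & sets $S$ with $4\le|S|<c$, in order of size\\ \hline
6 & the empty set\\ \hline
7 & sets $S$ with $|S|\ge c$, in order of size\\ \hline
\end{tabular}
\caption{The valuation of Theorem~\ref{thm:tight}, from the lowest values to the highest.}
\label{tab:tight}
\end{table}

\noindent\textbf{Case 1: $\sigma=\up$.}
If $t>v(\emptyset)$, every bundle has at least $c\ge4$ items, which is impossible. If $t=v(\emptyset)$, every nonempty bundle has exactly $c$ items. The largest multiple of $c$ not exceeding $3n-1$ is $2n$ for $n\ge4$ and $5$ for $n=3$, so the bound holds.

Now let $t<v(\emptyset)$. No removal lowers the value of a set with at most two items, so every non-exact bundle has at least three. As there are only $3n-1$ items, some bundle is an exact singleton or an exact pair. If it is a singleton, all other bundles have at least four items, but $1+4(n-1)>3n-1$. If it is a pair, all other bundles are triples and every item is allocated. When $o$ is in the pair, $t$ is a value of class~1, and the rising intervals of the triples lie above $t$. When $o$ is in a triple, that triple is worth less than $t$. Both are contradictions.

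\medskip\noindent\textbf{Case 2: $\sigma=\dn$.}
If $t$ is at most the largest value of class~2, all bundles are in classes~1 and~2. They are pairs, apart from at most one triple, and the bound holds.

Otherwise, every non-exact bundle is a singleton or a pair. This is because the falling interval of a triple containing $o$ lies below $t$, and no removal raises the value of any other set with three or more items. The bound follows unless some exact bundle has at least four items. In that event $t$ is above class~4, so the other bundles are singletons and $t\le v(\emptyset)$. The exact bundle is then in class~5, and the total size is at most $(n-1)+(c-1)\le2n+1$.
\end{proof}

This instance does have a complete EF1 allocation: give one agent a pair containing $o$ and give triples to the others. Theorem~\ref{thm:tight} shows that any improvement of the bound $n-2$ must use both kinds of removal within a single allocation.

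\section{EF1 allocation for arbitrary distinct valuations}
\label{sec:distinct}
Lemma~\ref{lem:product} relies on a single level $t$ shared by all agents. With distinct valuations we need a different argument, and our bound depends on $m$. For each fixed $n$, it still allocates all but a vanishing fraction of the items.

\begin{theorem}
\label{thm:distinct}
For any $n$ agents with arbitrary valuations, there is an EF1 partial allocation with at most $4n\sqrt m$ unallocated items.
\end{theorem}

A \emph{slot} is a triple of sets $P\subseteq Q\subseteq R$. Its \emph{lower side} consists of all sets between $P$ and $Q$, and its \emph{upper side} consists of all sets between $Q$ and $R$. The following lemma uses the idea of minimal envied sets from \citet{chaudhury2021} on both sides of $Q$.

\begin{lemma}
\label{lem:select}
Consider $n$ slots $(P_j,Q_j,R_j)$ with $R_1,\dots,R_n$ disjoint. Suppose that each agent $i$ has a number $\tau_i$ and a designated side, lower or upper, with the following property. In every slot, her side contains a set $S$ with $v_i(S)\ge\tau_i$, and every set $S$ on the opposite side has $v_i(S)\le\tau_i$. Then some EF1 partial allocation allocates all of $P_1\cup\dots\cup P_n$.
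\end{lemma}
\begin{proof}
We match agents to slots while maintaining nondecreasing thresholds $t_i$, starting from $t_i=\tau_i$. Call a set $S$ \emph{unenvied} if $v_k(S)\le t_k$ for all agents $k$.

While there is a free slot $j$, do the following. Agent $i$ \emph{claims} a set $S$ on her side of slot $j$ if $v_i(S)>t_i$, or if she is unmatched and $v_i(S)\ge t_i$. Some set is claimed, because some agent is unmatched and still has her initial threshold. Choose a claimed set $W$ whose symmetric difference with $Q_j$ is smallest, and an agent $i$ who claims it. If $W=Q_j$, let $W'=W$. Otherwise, obtain $W'$ from $W$ by adding or removing one item so as to move toward $Q_j$.

The set $W'$ is unenvied. If $W'=Q_j$, this holds because $Q_j$ lies on both sides. If not, agents of the same side do not claim $W'$, and agents $k$ of the other side value it at most $\tau_k$. Match $i$ to slot $j$, free her previous slot if she had one, record $W_i=W$ and $W_i'=W'$, and set $t_i=v_i(W)$.

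Each step matches one more agent or strictly raises a threshold, so the process ends with all agents matched. The sets $W_i'$ remain unenvied. Let $A_i$ be the larger of $W_i$ and $W_i'$. This is $W_i$ for an upper agent and $W_i'$ for a lower agent, and it lies between the sets $P_j$ and $R_j$ of her slot.

An upper agent $i$ has $v_i(A_i)=t_i\ge v_i(W_k')\ge\underline v_i(A_k)$ for all $k$. A lower agent $i$ has $\overline v_i(A_i)\ge v_i(W_i)=t_i$. She also has $t_i\ge v_i(A_k)$ for all $k$, because $A_k$ is unenvied or lies on an upper side. Hence $A$ is EF1.
\end{proof}

For $x\in\X$ and $c\in[0,1/4]$, consider the slot
\begin{equation}
S_c(x)\subseteq S_{1/2-c}(x)\subseteq S_{1/2+c}(x).\label{eq:slot}
\end{equation}
Given a valuation $v$, let $a(x,c)$ and $b(x,c)$ be its maxima on the lower and the upper side. These maxima are discontinuous, but two continuous functions describe how they compare.

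\begin{lemma}
\label{lem:smooth}
For every valuation $v$ and every $\delta>0$, there are continuous functions $\gamma,\tau:\X\to\R$ such that, for all $x\in\X$ and $c\in[0,1/4]$,
\begin{align*}
c\ge\gamma(x)+\delta&\quad\Longrightarrow\quad a(x,c)\le\tau(x)\le b(x,c),\\
c\le\gamma(x)-\delta&\quad\Longrightarrow\quad b(x,c)\le\tau(x)\le a(x,c).
\end{align*}
\end{lemma}
\begin{proof}
Take $H>\max_S|v(S)|$. Extend the definition by $(a,b)=(H,-H)$ for $c<0$ and $(a,b)=(-H,H)$ for $c>1/4$. If $\|x-x'\|_\infty\le\eta$, then $S_u(x)\subseteq S_{u+\eta}(x')$ and $S_u(x')\subseteq S_{u+\eta}(x)$ whenever these sets are defined. Hence, for all real $c$,
\begin{equation}
a(x',c+\eta)\le a(x,c),\qquad b(x',c+\eta)\ge b(x,c).\label{eq:shift}
\end{equation}
In particular, $a$ is nonincreasing and $b$ is nondecreasing in $c$. Define
\begin{gather*}
\gamma(x)=\sup\{c:a(x,c)>b(x,c)\},\\
w_x(h)=\max\{a(x,\gamma(x)+h),\,b(x,\gamma(x)-h)\},\qquad
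\tau(x)=\frac1\delta\int_0^\delta w_x(h)\,dh.
\end{gather*}
From \eqref{eq:shift} we get $|\gamma(x)-\gamma(x')|\le\eta$, and then $w_{x'}(h+2\eta)\le w_x(h)$ for all real $h$. By symmetry, $|\tau(x)-\tau(x')|\le4H\eta/\delta$. So both functions are continuous.

Fix $x$, omit it from the notation, and let $0<h<\delta$. We have $a(\gamma+h)\le b(\gamma+h)$ and $b(\gamma-h)<a(\gamma-h)$. Together with monotonicity, this gives
\[
a(\gamma+h)\le w(h)\le b(\gamma+h),\qquad b(\gamma-h)\le w(h)\le a(\gamma-h).
\]
Thus $a(c)\le w(h)\le b(c)$ for $c\ge\gamma+\delta$, and $b(c)\le w(h)\le a(c)$ for $c\le\gamma-\delta$. Averaging over $h$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:distinct}]
If $\sqrt m\le4n$, the empty allocation suffices. Otherwise, Bertrand's postulate gives a prime $p$ with $2n<\sqrt m/2\le p\le\sqrt m$. Let $\ell=\lfloor p/n\rfloor$ and $L=2n(p-1)$. For $\xi\in E(p,L)$ and $g\in\Z_p$, define a fractional bundle $y^g$ from the arc of labels $J_g=\{g,\dots,g+\ell-1\}$ by
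\[
y^g_e=\max\Bigl\{0,\ 2\sum_{h\in J_g}z_h(e)-1\Bigr\}.
\]
Let $\gamma_i,\tau_i$ be the functions of Lemma~\ref{lem:smooth} for $v_i$ and $\delta=1/(10n)$. Apply Lemma~\ref{lem:bu} to the $2n$ functions $\gamma_i(y^0),\tau_i(y^0)$, after adding $C(1-2s)$ to the first of them for a large constant $C$. We obtain a point $\xi$ at which $\gamma_i(y^g)$ and $\tau_i(y^g)$ do not depend on $g$, for every $i$. Since $2n\delta<1/4$, some $c\in[0,1/4]$ is at distance at least $\delta$ from all $n$ numbers $\gamma_i(y^0)$.

For any $g$, the $n$ arcs $J_g,J_{g+\ell},\dots,J_{g+(n-1)\ell}$ are disjoint and miss at most $n-1$ labels. By averaging, we can choose $g$ so that the pieces with a missed label have total length at most $(n-1)m/p$. The fractional bundles of these arcs have disjoint supports. By Lemma~\ref{lem:smooth}, their slots \eqref{eq:slot} satisfy the assumptions of Lemma~\ref{lem:select}, where agent $i$ has the number $\tau_i(y^0)$ and takes the upper side exactly when $c>\gamma_i(y^0)$.

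The resulting EF1 partial allocation contains every item that has no cut in its interior and whose label belongs to one of the arcs. The number of unallocated items is therefore at most
\[
2n(p-1)+\frac{(n-1)m}{p}\le4n\sqrt m.\qedhere
\]
\end{proof}

\section{Conclusion and future work}
We showed that agents with identical valuations can achieve EF1 with at most $n-2$ unallocated items under no assumption on the valuation, and that this number is exact for one-sided EF1. Our results do not decide whether every identical instance has a complete EF1 allocation. By Theorem~\ref{thm:tight}, a proof would have to combine rising and falling bundles. Two further questions are whether the allocation of Theorem~\ref{thm:main} can be found in time polynomial in both $n$ and $m$, and whether the bound of Theorem~\ref{thm:distinct} can be made independent of $m$ for every number of agents.

\begin{thebibliography}{99}

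\bibitem[Akopyan et al.(2018)]{akopyan2018}
A. Akopyan, S. Avvakumov, and R. Karasev. Convex fair partitions into an arbitrary number of pieces. arXiv:1804.03057, 2018.

\bibitem[Akrami et al.(2023)]{akrami2023}
H. Akrami, B. R. Chaudhury, J. Garg, K. Mehlhorn, and R. Mehta. Fair and efficient allocation of indivisible chores with surplus. In \emph{IJCAI}, 2023.

\bibitem[Alon(1987)]{alon1987}
N. Alon. Splitting necklaces. \emph{Advances in Mathematics}, 63, 1987.

\bibitem[Avvakumov and Karasev(2023)]{avvakumov2023}
S. Avvakumov and R. Karasev. Equipartition of a segment. \emph{Mathematics of Operations Research}, 48, 2023. arXiv:2009.09862.

\bibitem[Aziz et al.(2022)]{aziz2022}
H. Aziz, I. Caragiannis, A. Igarashi, and T. Walsh. Fair allocation of indivisible goods and chores. \emph{Autonomous Agents and Multi-Agent Systems}, 36, 2022.

\bibitem[B\'erczi et al.(2024)]{berczi2024}
K. B\'erczi, E. R. B\'erczi-Kov\'acs, E. Boros, F. T. Gedefa, N. Kamiyama, T. Kavitha, Y. Kobayashi, and K. Makino. Envy-free relaxations for goods, chores, and mixed items. \emph{Theoretical Computer Science}, 2024. arXiv:2006.04428.

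\bibitem[Berger et al.(2022)]{berger2022}
B. Berger, A. Cohen, M. Feldman, and A. Fiat. Almost full EFX exists for four agents. In \emph{AAAI}, 2022.

\bibitem[Bhaskar et al.(2021)]{bhaskar2021}
U. Bhaskar, A. R. Sricharan, and R. Vaish. On approximate envy-freeness for indivisible chores and mixed resources. In \emph{APPROX/RANDOM}, 2021.

\bibitem[Bhaskar et al.(2024)]{bhaskar2024}
U. Bhaskar, G. Kumar, Y. Pandit, and Rakshitha. EF1 allocations for identical trilean and separable single-peaked valuations. arXiv:2411.19881, 2024.

\bibitem[Bil\`o et al.(2025)]{bilo2025}
V. Bil\`o, M. Loebl, and C. Vinci. Approximately envy-free and equitable allocations of indivisible items for non-monotone valuations. arXiv:2503.05695, 2025.

\bibitem[Budish(2011)]{budish2011}
E. Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. \emph{Journal of Political Economy}, 119, 2011.

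\bibitem[Chaudhury et al.(2021)]{chaudhury2021}
B. R. Chaudhury, T. Kavitha, K. Mehlhorn, and A. Sgouritsa. A little charity guarantees almost envy-freeness. \emph{SIAM Journal on Computing}, 50, 2021.

\bibitem[Chen and Liu(2020)]{chen2020}
X. Chen and Z. Liu. The fairness of leximin in allocation of indivisible chores. arXiv preprint, May 2020.

\bibitem[Cookson et al.(2026)]{cookson2026}
B. Cookson, J. de Raaij, M. Dupr\'e la Tour, and N. Shah. Balanced fair division. arXiv:2612.29275, 2026.

\bibitem[Dold(1983)]{dold1983}
A. Dold. Simple proofs of some Borsuk--Ulam results. \emph{Contemporary Mathematics}, 19, 1983.

\bibitem[Dupr\'e la Tour and Igarashi(2026)]{dupre2026}
M. Dupr\'e la Tour and A. Igarashi. 2026. Results cited as reported in Section~1 of \citet{cookson2026}.

\bibitem[Filos-Ratsikas et al.(2021)]{filos2021}
A. Filos-Ratsikas, A. Hollender, K. Sotiraki, and M. Zampetakis. A topological characterization of modulo-$p$ arguments and implications for necklace splitting. In \emph{SODA}, 2021. arXiv:2003.11974.

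\bibitem[Hosseini et al.(2025)]{hosseini2025}
H. Hosseini, V. P. HV, A. Sethia, and J. Yadav. The landscape of almost equitable allocations. arXiv:2511.07395, 2025.

\bibitem[Lipton et al.(2004)]{lipton2004}
R. J. Lipton, E. Markakis, E. Mossel, and A. Saberi. On approximately fair allocations of indivisible goods. In \emph{EC}, 2004.

\bibitem[Lov\'asz(1983)]{lovasz1983}
L. Lov\'asz. Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}. Springer, 1983.

\bibitem[Mahara(2021)]{mahara2021}
R. Mahara. Extension of additive valuations to general valuations on the existence of EFX. In \emph{ESA}, 2021.

\bibitem[Matou\v{s}ek(2003)]{matousek2003}
J. Matou\v{s}ek. \emph{Using the Borsuk--Ulam Theorem}. Springer, 2003.

\bibitem[Plaut and Roughgarden(2020)]{plaut2020}
B. Plaut and T. Roughgarden. Almost envy-freeness with general valuations. \emph{SIAM Journal on Discrete Mathematics}, 34, 2020.

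\bibitem[Shah and Verma(2026)]{shah2026}
N. Shah and P. Verma. Fair division under Boolean valuations: Beyond normalization. arXiv:2608.29497, 2026.

\end{thebibliography}

\end{document}
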